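# Achieving a Financial Goal with Deferred Term Insurance: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Zhang (2023) give a formula for the maximum probability of reaching a financial goal with single-premium $m$-year deferred $n$-year term insurance. We show that the formula is false except for immediate whole life insurance, and we prove a corrected one for all $m$, $n$ and all initial wealths. We assume constant forces of interest and mortality, a riskless account and no borrowing. Either the window of cover is fixed and purchases are unrestricted, or the window is measured from the purchase of a single policy. The proof rests on one budget inequality and uses no variational inequality. It also applies to a single level-premium policy and to pure endowments. For instantaneous term insurance available throughout life, we shorten the proof of the known solution. For the model with a risky asset we give only a counterexample.

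**Key words.** Deferred term life insurance, financial goal, bequest goal, deterministic control, budget constraint.

## 1. Introduction

A person who wants to leave a given sum can save for it or insure for it. Insurance helps sooner, but its premium delays the day on which savings alone are enough. When the cover expires, both effects matter.

Much of the literature on buying life insurance maximizes expected utility, following Richard (1975). Another line of work maximizes the probability of reaching a goal. It goes back to Dubins and Savage (1965) and includes the lifetime ruin problem of Young (2004). Bayraktar, Promislow and Young (2014) solved the bequest goal problem for single-premium whole life insurance and for instantaneous term insurance. They later allowed time-dependent mortality (2015), and consumption with risky investment (2016). These papers establish optimality through verification lemmas.

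Li and Zhang (2023) introduced a deferment $m$ and a term $n$. We take their single-premium result, Proposition 2.3, as their main theorem. Their proof uses a verification lemma, two boundary-value problems and a separate calculation for early death. **The proposition cannot be proved as stated, because it is false.** We therefore prove a corrected statement.

The idea is to record two times for each strategy: when the goal is first met, and when it is first met after the cover has expired. Their discount factors satisfy one linear inequality, and a single purchase attains the resulting bound. Replacing a dynamic goal problem by a static budget constraint is a familiar device in complete markets; see Föllmer and Leukert (1999). The success probability of a waiting strategy is computed from a hitting time in Bayraktar et al. (2014, Remark 2.3). A purchase that just closes the gap to the goal appears in Bayraktar et al. (2015, Section 2.3).

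The paper is arranged as follows. Section 2.1 contains the counterexample and the corrected theorem, for a fixed window with arbitrary purchases and for a moving window with one policy. Section 2.2 treats continuous premiums, and Section 3 treats pure endowments. Section 4 gives a counterexample in the stochastic framework, and Section 5 concludes. No result from the literature is used in the proofs.

## 2. Deferred term life insurance in the deterministic framework

The account earns interest at the force $r>0$, and the lifetime $\delta$ is exponential with parameter $\lambda>0$. Put $\alpha=\lambda/r$, so that
$$\mathbf P(e^{-r\delta}\le u)=u^\alpha,\qquad 0\le u\le1. \tag{2.1}$$
Let $0\le m<\infty$ and $0<n\le\infty$, with $e^{-\infty}=0$. We take strategies to be deterministic. Randomization independent of $\delta$ cannot help, since we may condition on it.

### 2.1. Purchase by a single premium

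The goal is $f$ and the initial wealth is $w\ge0$. As in the text and formulas of Li and Zhang, other products pay $D<f$ whenever death occurs. The remaining gap is $g=f-D$. A unit of insurance costs $K>0$. Their price is
$$K=(1+\theta)\frac{\lambda}{r+\lambda}\bigl(e^{-(r+\lambda)m}-e^{-(r+\lambda)(m+n)}\bigr),$$
with loading $\theta$, and their proof assumes $K<e^{-rm}$.

Let $W(t)$ be the wealth at time $t$, and let $B(t)$ be the purchased benefit payable on death at $t$. A strategy is admissible if $W\ge0$. Its success set and the value of the problem are
$$S=\{t\ge0:W(t)+B(t)\ge g\},\qquad \varphi=\sup\mathbf P(\delta\in S).$$
Using left limits would change $S$ only at countably many times.

The displayed dynamics of Li and Zhang measure the window of cover from time $0$, whereas their discussion measures it from the purchase. We treat both conventions.

- **(F) Fixed window.** The cumulative purchase $X$ is any non-negative, non-decreasing, right-continuous function, with $X(0-)=0$. Then $dW=rW\,dt-K\,dX$ and $B(t)=X(t)\mathbf 1_{\{m<t\le m+n\}}$.
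- **(M) Moving window.** At most one policy is bought, of any size and at any time $t_0$. It pays on $(t_0+m,\,t_0+m+n]$.

**Remark 2.1 (the stated formula is false).** Put
$$K_*=Kg,\qquad w_*=(1+K)g,\qquad a=e^{-\lambda m}-e^{-\lambda(m+n)},\qquad b=e^{-\lambda(m+n)},$$
and $q=\bigl((w-K_*)^+/g\bigr)^\alpha$. Proposition 2.3 of Li and Zhang asserts that, for $0\le w<w_*$, the value is
$$a\min(1,w/K_*)^\alpha+bq+(q-e^{-\lambda m})^+. \tag{2.2}$$
It also asserts that the optimal strategy buys nothing until wealth reaches $w_*$.

Suppose that $n<\infty$ and $K_*<w<w_*$, and buy $g$ units at time $0$. This is allowed under both conventions. The remaining wealth grows to $g$ at the time $t_1$ with $e^{-\lambda t_1}=q$. The strategy succeeds when $m<\delta\le m+n$ or $\delta\ge t_1$, which has probability
$$a+\min(b,q)+(q-e^{-\lambda m})^+.$$
This exceeds (2.2), because $0<b,q<1$. The error is that the nested events $\{\delta>m+n\}$ and $\{\delta\ge t_1\}$ are treated as independent; see their Remark 2.6. Taking separate suprema over the three periods of death, as they also do, can only increase the value.

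If $n=\infty$ and $m>0$, take $w=g$. Buying nothing then succeeds surely, while (2.2) is less than $1$.

For a numerical example, take $\lambda=r$, $\theta=0$, $f=1$, $D=0$, $e^{-rm}=4/5$, $e^{-r(m+n)}=1/5$ and $w=1/2$. Then $K=3/10$. Formula (2.2) gives $0.64$, waiting until $w_*$ gives $0.5$, and buying one unit at once gives $0.8$.

To state the correct result, define
$$\begin{array}{lll}
c=K, & \varepsilon(u)=e^{-r(m+n)} & \text{under (F)},\\[1mm]
c=Ke^{rm}, & \varepsilon(u)=ue^{-rn} & \text{under (M)}.
\end{array}$$
Thus $c$ is the price of a unit, accumulated to the moment its cover starts. If cover starts at a time with discount factor $u$, it expires at the time with discount factor $\varepsilon(u)$. The assumption $K<e^{-rm}$ gives $c<1$ in both cases. Let
$$\varphi_0=\min(1,w/g)^\alpha,\qquad J(u,y)=u^\alpha-\varepsilon(u)^\alpha+y^\alpha,$$
$$\Gamma=\bigl\{(u,y):\ 0\le y\le\varepsilon(u)\le u\le e^{-rm},\quad cu+(1-c)y\le w/g\bigr\}.$$
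The set $\Gamma$ is compact. We set $\max_\emptyset J=0$.

**Proposition 2.2 (corrected main theorem).** *Assume (F) or (M). If $c\ge1$, then $\varphi=\varphi_0$. If $c<1$, then*
$$\varphi=\max\Bigl\{\varphi_0,\ \max_\Gamma J\Bigr\}. \tag{2.3}$$
*When $\varphi=\varphi_0$, it is optimal never to buy. Otherwise, let $(u,y)$ maximize $J$ on $\Gamma$, and put $s=-r^{-1}\ln u$. It is then optimal to make the single purchase*
$$\frac{g-we^{rs}}{1-c}, \tag{2.4}$$
*at time $s$ under (F) and at time $s-m$ under (M).*

The proof needs one lemma.

**Lemma 2.3.** *For every admissible strategy, $Z(t)=e^{-rt}W(t)$ is non-increasing, takes values in $[0,w]$, and satisfies*
$$Z(t)+ce^{-rt}B(t)\le w. \tag{2.5}$$
*In particular,*
$$cg\,e^{-rt}+(1-c)Z(t)\le w\qquad\text{for }t\in S. \tag{2.6}$$

*Proof.* The quantity $w-Z(t)$ is the present value of the premiums paid up to time $t$. A unit in force at $t$ was bought no later than $t$ under (F), and no later than $t-m$ under (M). Its premium therefore has present value at least $ce^{-rt}$, which gives (2.5). Substituting $B(t)\ge g-W(t)$ gives (2.6). ∎

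***Proof of Proposition 2.2.*** By (2.1), never buying succeeds with probability $\varphi_0$. If $c\ge1$, then (2.5) gives $W(t)+B(t)\le we^{rt}$, so no strategy does better. Assume now that $c<1$.

**Step 1: upper bound.** Take a strategy with $S\ne\emptyset$, and put $s=\inf S$ and $u=e^{-rs}$. If $u\le w/g$, then $\mathbf P(\delta\in S)\le u^\alpha\le\varphi_0$.

Otherwise $we^{rs}<g$, and we can choose $t_k\in S$ with $t_k\to s$ and $we^{rt_k}<g$. Wealth alone is insufficient at these times, so each $t_k$ lies in the window of cover. Hence $s\ge m$, and the window ends no later than
$$s'=m+n\ \text{ under (F)},\qquad s'=s+n\ \text{ under (M)}.$$
In both cases $s\le t_k\le s'$ and $e^{-rs'}=\varepsilon(u)$. Put
$$y=\sup\{e^{-rt}:t\in S,\ t>s'\},$$
with $y=0$ if this set is empty. Then $0\le y\le\varepsilon(u)\le u\le e^{-rm}$.

At a time $t\in S$ with $t>s'$ there is no cover, so $ge^{-rt}\le Z(t)\le Z(t_k)$. Thus $Z(t_k)\ge gy$. Apply (2.6) at $t_k$ and let $k\to\infty$ to obtain
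$$cu+(1-c)y\le w/g.$$
So $(u,y)\in\Gamma$, and
$$\mathbf P(\delta\in S)\le\mathbf P(s\le\delta\le s')+\mathbf P(e^{-r\delta}\le y)=J(u,y).$$

**Step 2: attainment.** Let $(u,y)\in\Gamma$ satisfy $J(u,y)>\varphi_0$. Since $J(u,y)\le u^\alpha$, we have $u>w/g$. Put $s=-r^{-1}\ln u\ge m$, define $s'$ as above, and buy the positive amount $x$ in (2.4) at the stated time. After the purchase,
$$Z=w-cux=\frac{w-cgu}{1-c}\ge gy\ge0,$$
so the strategy is admissible. Moreover, $W(s)+x=we^{rs}+(1-c)x=g$, and wealth does not decrease after $s$. The goal is therefore met throughout $(s,s']$. It is also met whenever $e^{-rt}<y$, because then $t>s'$ and $W(t)\ge g$. The success probability is at least $J(u,y)$. ∎

**Remark 2.4 (the maximizer is explicit).** Suppose $c<1$ and $\Gamma\ne\emptyset$. Up to an additive constant, $J=\kappa u^\alpha+y^\alpha$, where $\kappa=1$ under (F) and $\kappa=1-e^{-\lambda n}$ under (M).

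The constraints other than the budget define a convex set whose coordinatewise largest point is $(e^{-rm},e^{-r(m+n)})$. If this point belongs to $\Gamma$, it is a maximizer, with $J=e^{-\lambda m}$. This happens in the example of Remark 2.1, whose exact value is therefore $0.8$ under both conventions.

Otherwise, moving toward that point shows that the maximum lies on the segment
$$I=\Gamma\cap\{cu+(1-c)y=w/g\}.$$

- If $\lambda\ge r$, then $J$ is convex on $I$, and the better endpoint is a maximizer.
- If $\lambda<r$, then $J$ is concave on $I$. The maximizer is the point of $I$ nearest to the stationary point on the budget line, which is determined by
$$\frac yu=\Bigl(\frac{c}{\kappa(1-c)}\Bigr)^{1/(1-\alpha)}.$$

The next two corollaries identify parts of (2.2) that survive.

**Corollary 2.5.** *If $n=\infty$, then under (F) or (M),*
$$\varphi=\max\Bigl\{\min\Bigl(1,\frac wg\Bigr),\ \min\Bigl(e^{-rm},\frac{w}{cg}\Bigr)\Bigr\}^{\alpha}.$$
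*If also $m=0$ and $K<1$, then $\varphi=\min(1,w/K_*)^\alpha$. For $0<w\le K_*$, it is then optimal to buy $g$ units when wealth reaches $K_*$.*

*Proof.* For $c<1$, we have $\varepsilon=0$ and $y=0$, so the largest feasible $u$ is optimal. For $c\ge1$, the displayed expression equals $\varphi_0$. ∎

The last case is Proposition 2.2 of Bayraktar et al. (2014), and Corollary 2.8 of Li and Zhang.

**Corollary 2.6.** *Assume (M), $n<\infty$, $K<e^{-rm}$ and $0<w\le K_*$. The value $a(w/K_*)^\alpha$ given by (2.2) is correct if and only if*
$$\lambda\ge r\quad\text{and}\quad(1-e^{-\lambda n})\bigl(c+(1-c)e^{-rn}\bigr)^\alpha\ge c^\alpha.$$

*Proof.* Here $\Gamma$ is a triangle. At the endpoint of $I$ with $y=0$,
$$J=(1-e^{-\lambda n})\bigl(w/(cg)\bigr)^\alpha=a(w/K_*)^\alpha.$$
At the other endpoint,
$$J=(w/g)^\alpha\bigl(c+(1-c)e^{-rn}\bigr)^{-\alpha}\ge\varphi_0.$$
For $\lambda\ge r$, compare these two numbers. For $\lambda<r$, the first endpoint is not a maximizer, since $y^\alpha$ has infinite slope at $0$. ∎

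### 2.2. Purchase by a continuous premium

In this subsection $g=f$, and the premium rate per unit of benefit is $h>0$.

**Remark 2.7.** Proposition 2.11 of Li and Zhang gives a value that tends to $1$ as $w$ increases to
$$w^*=\frac{r+h+rh}{(r+h)(r+1)}\,f<f.$$
This is impossible for $m>0$, however the premiums are collected. If $w\le w^*$, every death before the positive time $\min\{m,\,r^{-1}\ln(f/w^*)\}$ is a failure.

Their displayed dynamics charge premiums only up to time $m$, but let the benefit be changed freely afterwards. Taken literally, they make the cover free: hold nothing until $m$, and hold $f$ from then on. For $w>0$, the exact value of that model is thus
$$\mathbf P\bigl(m<\delta\le m+n\ \text{ or }\ we^{r\delta}\ge f\bigr),$$
since no other death can be a success.

Their premium rate is computed for a level benefit paid for during the deferment. For that contract the previous proof applies.

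**Corollary 2.8.** *Let $m>0$. Suppose that at most one policy is bought, of any size $x$ and at any time $t_0$. It costs $hx$ per unit time on $[t_0,t_0+m]$ and pays $x$ on $(t_0+m,t_0+m+n]$. Wealth must remain non-negative. Then Proposition 2.2 holds in its form (M), with $c=h(e^{rm}-1)/r$.*

*Proof.* A unit whose cover starts at $s$ is fully paid by then, and its premiums have present value $ce^{-rs}$. Discounted wealth is again non-increasing. These are the only facts about premiums used in Lemma 2.3 and Proposition 2.2. ∎

For the limit $m=0$, $n=\infty$, Li and Zhang appeal to the instantaneous term insurance model of Bayraktar et al. (2014, Section 3.1). There the benefit $B\ge0$ is any locally integrable function, wealth satisfies $W'=rW-hB$, and the game is lost if wealth reaches $0$. Put
$$H=\frac{hf}{r+h},\qquad \gamma=\frac{\lambda}{r+h}<\alpha,$$
and, for $0\le x\le1$,
$$F_0(x)=x^\alpha,\qquad F_1(x)=1-(1-x)^\gamma,\qquad V=\max(F_0,F_1).$$

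The following result is due to Bayraktar et al. (2014; see also 2016, Section 3). We keep their verification approach, but replace the three-part analysis in their Lemma 3.4 by one application of Bernoulli's inequality.

**Proposition 2.9.** *In this model, the maximum probability is $V(w/H)$ for $0\le w\le H$, and $1$ for $w\ge H$. For $0<w<H$, the better of the following two strategies is optimal:*

- *wait until wealth reaches $H$, and then hold $f-H$;*
- *hold $f-W$ from the start.*

*The first is optimal if $\lambda\le r$, and the second if $\lambda\ge r+h$. In between, $F_0=F_1$ at exactly one point of $(0,1)$. The second strategy is optimal for $w/H$ below that point, and the first above it.*

**Lemma 2.10.** *For $0<x<1$,*
$$\frac{\gamma(1-V(x))}{1-x}<\frac{\alpha V(x)}{x}. \tag{2.7}$$
*If $F\in\{F_0,F_1\}$ and $F(x)=V(x)$, then $F'(x)$ equals one of the two sides.*

*Proof.* If $\gamma<1<\alpha$, Bernoulli's inequality gives $\gamma x<F_1\le V$ and $1-V\le1-F_0<\alpha(1-x)$. Multiplying these gives (2.7). In the other cases $V\ge x$, so the left side is at most $\gamma$ and the right side is at least $\alpha$. Finally, $F_0'=\alpha F_0/x$ and $F_1'=\gamma(1-F_1)/(1-x)$. ∎

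***Proof of Proposition 2.9.*** If $w\ge H$, holding $f-H$ succeeds surely, since $h(f-H)=rH$. The case $w=0$ is immediate. Let $0<w<H$ and $x(t)=W(t)/H$.

**Step 1: attainment.** Under the first strategy $x(t)=x(0)e^{rt}$ until $x=1$, so the success probability is $F_0(x(0))$. Under the second, $1-x(t)=(1-x(0))e^{(r+h)t}$ until ruin, so it is $F_1(x(0))$.

**Step 2: upper bound.** Under any strategy, $x'\le rx$ almost everywhere, and $x'\le-(r+h)(1-x)$ almost everywhere on $S$. Let $\tau$ be the exit time of $x$ from $(0,1)$. The function $v(t)=V(x(t))$ is locally absolutely continuous on $[0,\tau)$.

Fix a time at which $x$ and $v$ are differentiable, and choose $F\in\{F_0,F_1\}$ attaining $V$ there. The non-negative function $v-F\circ x$ vanishes at that time, so $v'=F'(x)x'$. By Lemma 2.10, $F'(x)$ is positive and lies between the two sides of (2.7). Hence, almost everywhere, $v'\le\lambda v$, and $v'\le-\lambda(1-v)$ on $S$. Equivalently,
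$$(e^{-\lambda t}v)'\le-\lambda e^{-\lambda t}\mathbf 1_S.$$
Integration gives
$$\mathbf P(\delta\in S,\ \delta<\tau)+e^{-\lambda\tau}v(\tau)\le V(w/H),$$
where the second term is $0$ if $\tau=\infty$. That term bounds the probability of success after $\tau$, because $v(\tau)=0$ at ruin and $v(\tau)=1$ otherwise.

**Step 3: comparison.** If $\alpha\le1$, then $F_0\ge x\ge F_1$. If $\gamma\ge1$, then $F_1\ge x\ge F_0$. If $\gamma<1<\alpha$, then $F_0-F_1$ is negative near $0$ and positive near $1$. By (2.7), its derivative is positive at every zero in $(0,1)$, so it has exactly one such zero. ∎

## 3. Pure endowments in the deterministic framework

In the endowment model of Li and Zhang, $0<n<\infty$, and the benefit is paid at an exponential time if that time exceeds $m+n$. This is the contract of Section 2 with deferment $m+n$ and infinite term. Corollary 2.5 and the proof of Corollary 2.8 give the following result.

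**Corollary 3.1.** *With non-negative wealth, the maximum probability of achieving the goal is*
$$\max\Bigl\{\min\Bigl(1,\frac wg\Bigr),\ \min\Bigl(e^{-r(m+n)},\frac{w}{cg}\Bigr)\Bigr\}^{\alpha},$$
*where:*

- *$c=R$ for a single premium $R$ under (F);*
- *$c=Re^{r(m+n)}$ for a single premium $R$ under (M);*
- *$c=he^{rn}(e^{rm}-1)/r$ for one policy with a moving window and a level premium $h$, payable for the first $m>0$ years.*

Their single-premium endowment formula is less than $1$ at $w=g$, where the value is $1$. For $m>0$, their continuous-premium endowment formula fails for the reason given in Remark 2.7.

## 4. Term life insurance in the stochastic framework

The finite-term formula in Section 4.1 of Li and Zhang also fails. Let income and consumption cancel, let income have no noise, and write $h$ for their premium rate. At $w=H$, their formula gives $1-e^{-\lambda n}$.

Now invest nothing in the risky asset and hold $f-H$ until time $n$. Wealth stays at $H$ until then, and afterwards grows at the rate $r$. The success probability is
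$$1-e^{-\lambda n}+e^{-\lambda n}(H/f)^\alpha,$$
which is strictly larger. We do not determine the value of this stochastic problem.

## 5. Summary and conclusions

The single-premium formula of Li and Zhang is false outside the case $m=0$, $n=\infty$. Proposition 2.2 replaces it for every deferment, term and initial wealth, both for a fixed window with arbitrary purchases and for a moving window with one policy. Its proof consists of inequality (2.6) and one explicit purchase. The same argument handles a single level-premium policy and pure endowments.

Three problems are not solved here: several finite-term policies with separate moving windows, instantaneous insurance that is both paid for and available only within a finite window, and the finite-term model with a risky asset.
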